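# A Spectral Condition with Optimal Leading Constant for the Convergence of Belief Propagation on Biological Networks of Any Size

Claude

*Autonomous unpublished manuscript*

The link weights of a biological network can be inferred from perturbation data by a Gaussian approximation of belief propagation. Choo and Kim gave a convergence condition for this scheme with three nodes, two perturbations and three weight values, and left larger networks open. We prove a sufficient condition for geometric convergence from all initial messages that applies to any network, any number of perturbations and any finite set of weights with independent priors. Its leading term is the spectral norm of the off-diagonal Gram matrix of the data, and the coefficient of this term cannot be lowered. For two classes of problems with $\pm1$ data and zero response, the condition determines the true convergence threshold, asymptotically in one class and up to an absolute factor in the other. A second condition strictly contains that of Choo and Kim. Numerical examples compare the conditions.

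## 1. Introduction

A network model of a cell describes how proteins respond to one another and to drugs. In the approach of [1, 2], each link weight is a discrete random variable, and its marginal probability mass function (PMF) is estimated by belief propagation (BP). Exact BP would require a sum over all links entering a node, so this sum is replaced by a Gaussian integral. The resulting scheme is a form of relaxed BP [3].

Choo and Kim [4, Theorem 9] gave a convergence condition for this scheme when a node has two incoming links, there are two perturbations, and the weights lie in $\{-1,0,1\}$. They proposed general networks as future work. To our knowledge, theirs is the only earlier global convergence theorem for this scheme with discrete weights and fixed data.

Related results concern other settings. The conditions of Ihler, Fisher and Willsky [5] and of Mooij and Kappen [6] are for exact BP and use the magnitudes of the interactions. State evolution [3, 7] describes limits of large random systems. Montanari, Prabhakar and Tse [8] treat Gaussian priors with random data. For the related GAMP algorithm with arbitrary matrices, Rangan et al. [9] obtain global conditions for Gaussian priors and local conditions for strictly convex costs. With Gaussian priors the variances evolve independently of the means. With discrete weights the two are coupled, and this is the main difficulty here.

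In this paper, let $X$ be the $m\times n$ matrix of data for $m$ perturbations and $n$ incoming links, $y$ the transformed response, and $\beta$ the weight of the squared error. Let $\kappa$ be the spectral norm of $X^TX$ with its diagonal removed, and let $V\le1$ be the variance bound (6) for weights in $[-1,1]$. Our main result, Theorem 8, gives convergence whenever

$$
k:=2\beta V\kappa+144\,\beta^2V\sqrt n\,\|X\|_{\max}^2\|X\|\big(\|y\|+3\sqrt n\,\|X\|\big)<1. \tag{1}
$$

This condition uses cancellations between data of different signs. For bounded, centered i.i.d. data and responses of natural size, it allows $\beta$ of order $1/(n+\sqrt{mn})$. For $\pm1$ data and a fixed prior, our estimate by magnitudes (Theorem 11) reaches at most order $1/(mn)$. That estimate already contains the theorem of [4].

We then show that the bound $1$ in (1) cannot be raised and that the dependence on $\beta^2\|y\|$ is needed. For $\pm1$ data and $y=0$, Theorem 16 gives converses for individual matrices, under conditions on the prior and the dimensions.

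Norm conditions on the off-diagonal Gram matrix are known to give uniqueness for the naive mean-field equations; see [10] and the references there. Those equations have neither edge-dependent messages nor variance feedback. We control both by splitting each message into a node part and a correction. This splitting is the idea behind the TAP equations [11], but here no term is discarded.

## 2. Preliminaries

The joint PMF of the weights factorizes over the measured nodes [4, equation (8)], so we fix one such node. Suppose that it has $n\ge2$ incoming links and that there are $m\ge2$ perturbations. Let $x_j^\nu$ be the value of the source of link $j$ under perturbation $\nu$, and assume that $X=(x_j^\nu)\ne0$. The value of the fixed node is assumed to lie in $(-1,1)$, and $y^\nu$ is its image under $\tanh^{-1}$.

The weight of link $j$ has a positive prior PMF $\pi_j$ on a finite set $\Omega\subset[-1,1]$ with at least two points. Other ranges are covered by rescaling $X$. The *three-valued model* of [4] has $\Omega=\{-1,0,1\}$ and $\pi_j(w)\propto e^{-\lambda|w|}$ with $\lambda>0$.

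Given positive initial messages $\rho_{j,0}^\nu$, the scheme is

$$
\begin{aligned}
P_{j,t}^\nu(w)&\propto\pi_j(w)\prod_{\mu\ne\nu}\rho_{j,t}^\mu(w),\\
\rho_{j,t+1}^\nu(w)&=\exp\left[-\beta\,\frac{\big(y^\nu-wx_j^\nu-\sum_{\ell\ne j}x_\ell^\nu\,\bar w_{\nu\ell}\big)^2}{1+2\beta\sum_{\ell\ne j}(x_\ell^\nu)^2v_{\nu\ell}}\right],
\end{aligned}\tag{2}
$$

where $\bar w_{\nu\ell}$ and $v_{\nu\ell}$ are the mean and variance of $P_{\ell,t}^\nu$. For $m=n=2$ and the three-valued model, this is (47)–(49) of [4].

We say that the scheme *converges globally* if the messages tend to a single limit, uniformly over all initial messages. The limit $\rho$ is then the only stationary solution of (2), and the approximate marginal PMF of link $j$ is proportional to $\pi_j\prod_\nu\rho_j^\nu$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{spr}$ for the spectral radius. Also,

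$$
\|X\|_{\max}=\max_{\nu,j}|x_j^\nu|,\qquad K=X^TX-\operatorname{diag}(X^TX),\qquad \kappa=\|K\|.
$$

*Remark 1.* Factors independent of $w$ do not affect $P_{j,t}^\nu$. Our results therefore also hold if the Gaussian prefactor in [4, equation (36)] is retained.

## 3. Results

We first rewrite the scheme in terms of two coefficients per message. We then prove the main theorem, compare it with [4], and study its sharpness.

### 3.1. System of Equations for the Coefficients of the Messages

Put $A=(a_{\nu j})=\sqrt{2\beta}\,X$ and $b=\sqrt{2\beta}\,y$. We identify $\vartheta=(h,g)\in\mathbb R^2$ with the function $\vartheta(w)=hw-gw^2/2$. Its Lipschitz constant on $[-1,1]$ is at most $|\vartheta|:=|h|+|g|$. Let $M_j(\vartheta)$ and $S_j(\vartheta)$ be the mean and variance of the PMF proportional to $\pi_j\exp\vartheta$.

For an array $\theta=(\theta_{\nu j})$ of such pairs, define

$$
\begin{gathered}
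\Theta_j=\sum_\nu\theta_{\nu j},\qquad \bar w_{\nu j}=M_j(\Theta_j-\theta_{\nu j}),\qquad v_{\nu j}=S_j(\Theta_j-\theta_{\nu j}),\\
e_{\nu j}=b_\nu-\sum_{\ell\ne j}a_{\nu\ell}\bar w_{\nu\ell},\qquad D_{\nu j}=\sum_{\ell\ne j}a_{\nu\ell}^2v_{\nu\ell},\qquad \omega_{\nu j}=\frac1{1+D_{\nu j}},
\end{gathered}\tag{3}
$$

and the smooth map

$$
\Phi(\theta)_{\nu j}=a_{\nu j}\,\omega_{\nu j}\,(e_{\nu j},\,a_{\nu j}). \tag{4}
$$

Expanding the square in (2) shows that, for $t\ge1$, we have $\rho_{j,t}^\nu\propto\exp\theta_{\nu j}^{(t)}$ with $\theta^{(t+1)}=\Phi(\theta^{(t)})$. Whatever the initial messages, $\theta^{(t)}$ lies in the box

$$
\mathcal B=\Big\{(h_{\nu j},g_{\nu j}):\ |h_{\nu j}|\le|a_{\nu j}|\Big(|b_\nu|+\sum_{\ell\ne j}|a_{\nu\ell}|\Big),\ \ 0\le g_{\nu j}\le a_{\nu j}^2\Big\}, \tag{5}
$$

which contains the range of $\Phi$. The messages at time $t+1$ are smooth functions of $\theta^{(t)}$. Hence uniform convergence of $\Phi^t$ on $\mathcal B$ to one point gives global convergence at the same rate.

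Define

$$
V=\max_j\max_{\theta\in\mathcal B}S_j(\Theta_j),\qquad V_j^\nu=\max_{\theta\in\mathcal B}v_{\nu j}. \tag{6}
$$

Multiplying one entry of $\theta\in\mathcal B$ by a number in $[0,1]$ keeps the array in $\mathcal B$. Thus $S_j\le V$ on the segment from $\Theta_j$ to $\Theta_j-\theta_{\nu j}$, and $0<V_j^\nu\le V\le1$.

**Lemma 2.** *For all $\vartheta,\xi,\xi'\in\mathbb R^2$,*

$$
|M_j'(\vartheta)\xi|\le S_j(\vartheta)|\xi|,\qquad |S_j'(\vartheta)\xi|\le2S_j(\vartheta)|\xi|,\qquad |M_j''(\vartheta)(\xi,\xi')|\le2S_j(\vartheta)|\xi||\xi'|.
$$

*Proof.* Let a tilde denote centering under the PMF proportional to $\pi_j\exp\vartheta$. The three derivatives are $\mathbb E[\tilde w\tilde\xi]$, $\mathbb E[\tilde w^2\tilde\xi]$ and $\mathbb E[\tilde w\tilde\xi\tilde\xi']$. With an independent copy $w'$ of $w$,

$$
\mathbb E\tilde\xi^2=\tfrac12\mathbb E\big(\xi(w)-\xi(w')\big)^2\le|\xi|^2S_j(\vartheta).
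$$

Now use $|\tilde w|\le2$ and the Cauchy–Schwarz inequality. □

**Lemma 3.** *In the three-valued model,*

$$
V\le V_\lambda:=\max_{h\in\mathbb R,\ g\ge0}S_j(h,g)=
\begin{cases}2/(2+e^\lambda),&\lambda\le\ln4,\\ 1/(4-16e^{-2\lambda}),&\lambda\ge\ln4.\end{cases}
$$

*The maximum is attained at a point $(h_*,0)$, with $h_*=0$ if $\lambda\le\ln4$. For fixed data and $\beta$, we have $V\to0$ as $\lambda\to\infty$.*

*Proof.* With $z=e^{-\lambda-g/2}$ and $u=2z\cosh h\ge2z$,

$$
S_j(h,g)=\frac{u+4z^2}{(1+u)^2}. \tag{7}
$$

The derivative in $u$ has the sign of $1-8z^2-u$. So the maximum over $h$ is $2z/(1+2z)$ if $z\ge1/4$, and $1/(4-16z^2)$ otherwise. This increases with $z$, which gives the formula. The last assertion follows from $S_j\le u$, since $\mathcal B$ does not depend on $\lambda$. □

### 3.2. A Norm for Nearly Constant Vectors

For fixed $\nu$, each sum in the second line of (3) depends on $j$ only through one omitted term. To exploit this, define for $F\in\mathbb R^n$

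$$
\|F\|_*=\min_{f\in\mathbb R}\big(|f|+\|F-f\mathbf 1\|\big).
$$

For an $m\times n$ array with rows $F_\nu$, put $N(F)=(\sum_\nu\|F_\nu\|_*^2)^{1/2}$. Products and reciprocals of these vectors and arrays are taken entrywise. Let

$$
\alpha=\|A\|_{\max},\qquad\sigma=\|A\|,\qquad r=\max_\nu\|a_\nu\|.
$$

Every column of $A$ has norm at most $\sigma$, and $r\le\min\{\sigma,\sqrt n\,\alpha\}$.

**Lemma 4.** *The following statements hold.*

*(i) For $F,G\in\mathbb R^n$, we have $\max_j|F_j|\le\|F\|_*\le\|F\|$ and $\|FG\|_*\le\|F\|_*\|G\|_*$.*

*(ii) If $F_j=\sum_{\ell\ne j}z_\ell$, then $\|F\|_*\le|\sum_\ell z_\ell|+\|z\|\le2\sum_\ell|z_\ell|$. If all $z_\ell\ge0$, then also $\|1/(1+F)\|_*\le1$.*

*(iii) Every $m\times n$ array $F$ satisfies*

$$
\Big\|\Big(\sum_\nu a_{\nu j}F_{\nu j}\Big)_j\Big\|\le\sqrt2\,\sigma N(F),\qquad\|(a_{\nu j}F_{\nu j})\|_F\le rN(F).
$$

*Proof.* (i) The first two inequalities follow from the definition. If $F=f\mathbf 1+F^\circ$ and $G=g\mathbf 1+G^\circ$, then

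$$
FG=fg\mathbf 1+(fG^\circ+gF^\circ+F^\circ G^\circ),
$$

and $\|F^\circ G^\circ\|\le\|F^\circ\|\|G^\circ\|$.

(ii) For the first claim take $f=\sum z_\ell$. For the second take $f=1/(1+\sum z_\ell)$. Then $0\le1/(1+F_j)-f\le fz_j$, so the norm is at most $f+f\sum z_j=1$.

(iii) Choose minimizing decompositions $F_{\nu j}=f_\nu+F_{\nu j}^\circ$. By Cauchy–Schwarz in each column, the first norm is at most

$$
\|A^Tf\|+\sigma\|F^\circ\|_F\le\sqrt2\,\sigma\big(\|f\|^2+\|F^\circ\|_F^2\big)^{1/2}\le\sqrt2\,\sigma N(F).
$$

The second bound follows from $|F_{\nu j}|\le\|F_\nu\|_*$. □

### 3.3. A Spectral Condition for the Convergence of the Iterative Scheme

As in [4], the final step is the Banach fixed-point theorem.

**Theorem 5 (Banach).** *A map of a nonempty complete metric space into itself with Lipschitz constant $c<1$ has exactly one fixed point. Each iteration multiplies the distance to that point by at most $c$.*

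Set

$$
s=\sqrt n\,\alpha\sigma,\qquad\eta=\alpha\|b\|+3s,\qquad\delta=\sqrt{Vs\eta},\qquad\tau=\tfrac98\eta.
$$

Then $k=2\beta V\kappa+36\delta^2$. Since $V\le1$ and $\eta\ge3s$, under condition (1) we have

$$
\delta<\tfrac16,\qquad Vs\le\frac{\delta}{\sqrt3}<\tfrac19,\qquad r\sigma\le s,\qquad\sqrt n\,\alpha r\le s. \tag{8}
$$

Define

$$
\chi(\theta)=\max_j\Big(\sum_\nu|\theta_{\nu j}|^2\Big)^{1/2},\qquad\mathcal D=\{\theta\in\mathcal B:\chi(\theta)\le\tau\}.
$$

The set $\mathcal D$ is compact and convex and contains $0$. We show that every orbit enters $\mathcal D$ and that $\Phi$ is a contraction there.

**Lemma 6.** *Assume (1). Then $\Phi(\mathcal D)\subset\mathcal D$, and $\Phi^{t_0}(\mathcal B)\subset\mathcal D$ for some $t_0$. Moreover, on $\mathcal D$,*

$$
\alpha\big(N(e)+N(A)\big)\le\tau. \tag{9}
$$

*Proof.* Let $\theta\in\mathcal B$ and $\hat w_\ell=M_\ell(\Theta_\ell)$. Then $\|\hat w\|\le\sqrt n$, and Lemma 2 gives $|\bar w_{\nu\ell}-\hat w_\ell|\le V|\theta_{\nu\ell}|$. Taking $f=b_\nu-\sum_\ell a_{\nu\ell}\bar w_{\nu\ell}$ in the definition of the norm, we get

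$$
\|e_\nu\|_*\le|b_\nu-(A\hat w)_\nu|+Vr\Big(\sum_\ell|\theta_{\nu\ell}|^2\Big)^{1/2}+\|a_\nu\|.
$$

Since $N(A)\le\|A\|_F\le\sqrt n\,\sigma$, it follows that

$$
N(e)+N(A)\le\|b\|+3\sqrt n\,\sigma+Vr\sqrt n\,\chi(\theta).
$$

By (4), $|\Phi(\theta)_{\nu j}|\le\alpha(\|e_\nu\|_*+\|a_\nu\|_*)$. Therefore

$$
\chi(\Phi(\theta))\le\alpha\big(N(e)+N(A)\big)\le\eta+Vs\,\chi(\theta).
$$

On $\mathcal D$ the right side is at most $\tau$, which gives invariance and (9). On $\mathcal B$, iteration gives

$$
\chi(\Phi^t(\theta))\le\frac{\eta}{1-Vs}+(Vs)^t\max_{\mathcal B}\chi.
$$

Since $\eta/(1-Vs)<\tau$, a suitable $t_0$ exists. □

For an array $\xi$ of pairs, put $\Xi_j=\sum_\nu\xi_{\nu j}$ and

$$
p(\xi)=\Big(\sum_j|\Xi_j|^2\Big)^{1/2},\qquad q(\xi)=\Big(\sum_{\nu,j}|\xi_{\nu j}|^2\Big)^{1/2}.
$$

**Lemma 7.** *Assume (1). If $\theta\in\mathcal D$ and $\xi'=\Phi'(\theta)\xi$, then*

$$
p(\xi')\le(2\beta V\kappa+15\delta^2)\,p(\xi)+3\delta\,q(\xi),\qquad q(\xi')\le3\delta\,p(\xi)+2\delta\,q(\xi).
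$$

*Proof.* Write $p=p(\xi)$ and $q=q(\xi)$. A dot denotes the derivative in the direction $\xi$.

*Step 1* (the means). Put $u_\ell=M_\ell'(\Theta_\ell)\Xi_\ell$ and $\varepsilon_{\nu\ell}=\dot{\bar w}_{\nu\ell}-u_\ell$. Then

$$
\varepsilon_{\nu\ell}=\big[M_\ell'(\Theta_\ell-\theta_{\nu\ell})-M_\ell'(\Theta_\ell)\big]\Xi_\ell-M_\ell'(\Theta_\ell-\theta_{\nu\ell})\xi_{\nu\ell}.
$$

Lemma 2 gives $\|u\|\le Vp$ and $|\varepsilon_{\nu\ell}|\le2V|\theta_{\nu\ell}||\Xi_\ell|+V|\xi_{\nu\ell}|$. Hence $\|\varepsilon\|_F\le V(2\tau p+q)$.

We have $\dot e=-U-E$, where

$$
U_{\nu j}=\sum_{\ell\ne j}a_{\nu\ell}u_\ell,\qquad E_{\nu j}=\sum_{\ell\ne j}a_{\nu\ell}\varepsilon_{\nu\ell}.
$$

By Lemma 4(ii),

$$
N(U)\le\|Au\|+\|(a_{\nu\ell}u_\ell)\|_F\le2\sigma Vp,\qquad N(E)\le2rV(2\tau p+q). \tag{10}
$$

*Step 2* (the variances). Lemma 2 gives $|\dot v_{\nu\ell}|\le2V(|\Xi_\ell|+|\xi_{\nu\ell}|)$. Also $(\sum_\ell a_{\nu\ell}^4)^{1/2}\le\alpha r$. So Lemma 4(ii) yields, for every $\nu$,

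$$
\|\omega_\nu\|_*\le1,\qquad\|D_\nu\|_*\le2Vr^2,\qquad\|\dot D_\nu\|_*\le4V\alpha r(p+q). \tag{11}
$$

*Step 3* (the remainder). Differentiating (4) and using $1-\omega=\omega D$, we obtain

$$
\xi_{\nu j}'=a_{\nu j}\big(-U_{\nu j}+F_{\nu j},\ \tilde F_{\nu j}\big),
$$

where

$$
F=\omega DU-\omega E-\omega^2\dot De,\qquad \tilde F_{\nu j}=-\omega_{\nu j}^2\dot D_{\nu j}a_{\nu j}.
$$

Lemma 4(i) and (9)–(11) give

$$
N(F)+N(\tilde F)\le4V^2r^2\sigma p+2rV(2\tau p+q)+4Vr\tau(p+q).
$$

Let $W=\sigma(N(F)+N(\tilde F))$. By (8) and $Vs\tau=\frac98\delta^2$,

$$
W\le(4V^2s^2+8Vs\tau)p+(2Vs+4Vs\tau)q\le\tfrac{31}3\delta^2p+2\delta q.
$$

*Step 4* (the leading term). We have $\sum_\nu a_{\nu j}U_{\nu j}=2\beta(Ku)_j$. Lemma 4(iii) and $r\le\sigma$ now give

$$
p(\xi')\le2\beta V\kappa\,p+\sqrt2\,W,\qquad q(\xi')\le rN(U)+W\le2Vs\,p+W.
$$

The claims follow from (8), since $31\sqrt2/3<15$, $2\sqrt2<3$ and $2/\sqrt3+31/18<3$. □

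These two lemmas give our main result.

**Theorem 8.** *Let $m,n\ge2$, let $\Omega\subset[-1,1]$ be finite, and let $\pi_1,\dots,\pi_n$ be positive priors on $\Omega$. If the number $k$ in (1) satisfies $k<1$, then the scheme (2) converges globally. The error after $t$ iterations is at most*

$$
C\max\{k,16/21\}^t,
$$

*where $C$ does not depend on $t$ or on the initial messages.*

*Proof.* Use the norm $p+7\delta q$. By Lemma 7,

$$
p(\xi')+7\delta q(\xi')\le k\,p(\xi)+\big(\tfrac37+2\delta\big)\,7\delta q(\xi),
$$

and $\frac37+2\delta<\frac{16}{21}$. Since $\mathcal D$ is convex, $\Phi$ has Lipschitz constant at most $\max\{k,16/21\}$ on $\mathcal D$. By Lemma 6, $\mathcal D$ is invariant and every orbit from $\mathcal B$ enters it within $t_0$ steps. As $\mathcal D$ is compact, Theorem 5 completes the proof. □

*Remark 9.* Any upper bound for $V$ may be used in (1), such as $1$ in general or $V_\lambda<2/3$ in the three-valued model. In that model, Lemma 3 also shows that (1) holds for any data and any $\beta$ once $\lambda$ is large enough.

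**Corollary 10.** *Let the entries of $X$ be independent with a fixed nondegenerate law on $[-1,1]$ of mean zero. There is $c>0$, depending only on this law, such that the following holds with probability at least $1-2e^{-n}$. The scheme converges globally for all priors, all $y$ with $\|y\|\le\sqrt n\|X\|+\sqrt{mn}$, and all $\beta\le c/(n+\sqrt{mn})$.*

*Proof.* Let $v_0$ be the variance of an entry. The covariance estimate for independent sub-Gaussian rows [12, Theorem 4.6.1 and its proof] gives

$$
\|X^TX-mv_0I\|\le C_0(n+\sqrt{mn})
$$

with the stated probability, where $C_0$ depends only on the law. Removing the diagonal of a matrix at most doubles its norm. So $\kappa$, $\sqrt n\|X\|$ and $\|y\|$ are all $O(n+\sqrt{mn})$, and (1) holds for small $c$. □

The bound on $y$ includes every response $y=Xw$ with $w\in[-1,1]^n$.

### 3.4. An Entrywise Condition and the Three-Node Network

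For very small or sparse problems, an estimate by magnitudes can be better than (1). We adapt the spectral-radius argument of [6, Theorem 2]. Put $R^\mu=|y^\mu|+\sum_\ell|x_\ell^\mu|$ and

$$
Q_{(\nu,j),(\mu,\ell)}=\begin{cases}2\beta V_j^\nu|x_j^\mu x_\ell^\mu|\big(1+4\beta|x_\ell^\mu|R^\mu\big),&\mu\ne\nu,\ \ell\ne j,\\0,&\text{otherwise.}\end{cases}
$$

**Theorem 11.** *If $\operatorname{spr}(Q)<1$, then the scheme converges globally at a geometric rate.*

*Proof.* For $\theta\in\mathcal B$ and a direction $\xi$, let $d_{\nu j}=\max\{|\dot{\bar w}_{\nu j}|,|\dot v_{\nu j}|/2\}$. Let $d'$ be the same array at $\Phi(\theta)$ in the direction $\xi'=\Phi'(\theta)\xi$. Since $|e_{\mu j}|+|a_{\mu j}|\le\sqrt{2\beta}R^\mu$, differentiating (4) gives

$$
|\xi_{\mu j}'|\le|a_{\mu j}|\sum_{\ell\ne j}\big(|a_{\mu\ell}|+2a_{\mu\ell}^2\sqrt{2\beta}R^\mu\big)d_{\mu\ell}.
$$

By Lemma 2, $d_{\nu j}'\le V_j^\nu\sum_{\mu\ne\nu}|\xi_{\mu j}'|$. Thus $d'\le Qd$ entrywise, and the derivative of $\Phi^t$ on $\mathcal B$ has norm $O(\|Q^{t-1}\|)$. Some iterate of $\Phi$ is therefore a contraction of the convex set $\mathcal B$. Its unique fixed point is fixed by $\Phi$ and attracts $\mathcal B$ uniformly at a geometric rate. □

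**Corollary 12.** *For $m=n=2$ and the three-valued model, the hypotheses of [4, Theorem 9] imply $\operatorname{spr}(Q)<0.85$.*

*Proof.* Fix a row $(\nu,j)$ of $Q$, and let $\mu$ and $\ell$ be the other perturbation and the other link. Put

$$
a=|a_{\mu j}|,\quad c=|a_{\mu\ell}|,\quad b_0=|b_\mu|,\quad z=a+b_0+c,\quad u=\frac{e^{-\lambda}}{1+2e^{-\lambda}}\,e^{(z+a)^2/2}.
$$

In this notation, condition (85) of [4] requires

$$
\frac{(a+b_0+uc)\,uc\,[1+u(2+u)c^2]+\frac12(a+b_0+uc)^2u(1+2u)c^2}{(1-u^2c^2)^2}<\frac1{\sqrt6}.
$$

The numerator is at least $(uc)^4$, so $uc<1$. Hence

$$
(a+b_0+uc)\,uc<1/\sqrt6, \tag{12}
$$

and in particular $uc<0.64$.

A variance is at most the probability of a nonzero weight. So (5) gives

$$
V_j^\nu\le\frac{2e^{-\lambda}}{1+2e^{-\lambda}}\,e^{a(b_0+c)}=2u\,e^{-z^2/2-3a^2/2}.
$$

The row sum of $Q$ is $V_j^\nu ac(1+2cz)$, which is therefore at most

$$
2uc\cdot ae^{-3a^2/2}\cdot(1+2z^2)e^{-z^2/2}\le1.28\cdot(3e)^{-1/2}\cdot4e^{-3/4}<0.85.\qquad\square
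$$

*Remark 13.* The derivative in [4, equation (75)] holds a normalization constant fixed, although that constant depends on the messages. Theorem 11 and Corollary 12 account for this dependence and give an independent proof of convergence under the hypotheses of [4]. Section 4 shows that the inclusion is strict.

### 3.5. Sharpness of the Spectral Condition

In this subsection all links have the same prior, so we write $M$ and $S$ without subscripts. Any array $\theta$ can serve as a starting point, by taking $\rho_{j,0}^\nu=\exp\theta_{\nu j}$.

**Proposition 14.** *For every $\lambda>0$ and $c>1$, there is an instance of the three-valued model with $k<c$ for which the scheme fails to converge from some initial messages. The second term of $k$ can be made arbitrarily small.*

*Proof.* Choose $\gamma$ with $1<\gamma V_\lambda<c$, and take $h_*$ from Lemma 3. Let $m=n$ and

$$
x_j^\nu=1,\qquad2\beta=\frac{\gamma}{(n-1)^2},\qquad y^\nu=(n-1)\Big(M(h_*,0)+\frac{h_*}{\gamma}\Big).
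$$

Then $\kappa=n(n-1)$, $\|X\|=n$ and $\|y\|=O(n^{3/2})$. The second term of $k$ is $O(1/n)$, and $k<c$ for large $n$.

The map $\Phi$ preserves arrays with all entries equal. Write $(H,G)=(n-1)\theta_{11}$ and start with $G=0$. Then $0\le G\le\gamma/(n-1)$ at all times. By (4) and Lemma 2, the next value of $H$ is

$$
H^+=h_*-\gamma\big(M(H,0)-M(h_*,0)\big)+O(1/n),
$$

uniformly in $H$.

The function $M(\cdot,0)$ is increasing and has slope $V_\lambda>1/\gamma$ at $h_*$. Choose $d>0$ with $\gamma|M(h_*\pm d,0)-M(h_*,0)|>d$. For large $n$, an orbit starting at $H=h_*+d$ alternates between $H\ge h_*+d$ and $H\le h_*-d$. Since $2H=\ln(P_{j,t}^\nu(1)/P_{j,t}^\nu(-1))$, the messages do not converge. □

The next example adds one perturbation to the network of [4].

**Proposition 15.** *For every $\lambda>0$ there is $\Gamma>0$ with the following property. In the three-valued model, take $n=2$, $m=3$, $x_j^\nu=1$ and $y=(Y,Y,-Y)$, where $4\beta^2Y=\Gamma$. For all sufficiently small $\beta$, the scheme fails to converge from some initial messages.*

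*Proof.* Let $v_1=\min_{|H|\le1}S(H,0)>0$. By (7), $S(H,0)$ decays exponentially in $|H|$. So we can fix $\Gamma>4/v_1$ such that $\Gamma S(H,0)\le1/2$ whenever $H\le-\Gamma v_1/2$.

The map $\Phi$ preserves arrays of the form $\theta_{1j}=\theta_{2j}=(h,g)$, $\theta_{3j}=(h^\circ,g^\circ)$. Start from $h=-h^\circ=2\beta Y$ and $g=g^\circ=0$. Then $0\le g,g^\circ\le2\beta$ at all times. Let $(\bar w,v)$ be the moments in (3) for $\nu=1,2$, and let $(\bar w^\circ,v^\circ)$ be those for $\nu=3$. The update is

$$
h^+=\frac{2\beta(Y-\bar w)}{1+2\beta v},\qquad h^{\circ+}=-\frac{2\beta(Y+\bar w^\circ)}{1+2\beta v^\circ}.
$$

For small $\beta$ we have $2h\ge1/\beta$ at all times. Hence $v^\circ=S(2h,2g)\to0$ as $\beta\to0$, uniformly in time. With $H=h+h^\circ$, we obtain, again uniformly,

$$
H^+=\Gamma(v^\circ-v)+O(\beta)=-\Gamma S(H,0)+o(1).
$$

Thus $H$ alternates between $[-1,1]$ and $(-\infty,-\Gamma v_1/2]\subset(-\infty,-2)$. □

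In this example the first term of $k$ tends to zero with $\beta$, and Theorem 8 gives convergence if $\beta^2Y$ is also small. So $\beta^2\|y\|$ is the correct scale for the response here.

Finally, we give converses for individual matrices. Let $\beta_*$ be the supremum of all $\beta_0$ such that the scheme converges globally for every $\beta\in(0,\beta_0)$.

**Theorem 16.** *Let $X$ have entries $\pm1$, and let $y=0$.*

*(i) In the three-valued model with fixed $0<\lambda\le\ln4$, every sequence of such matrices with $\kappa/(m+n)\to\infty$ satisfies*

$$
\beta_*=\frac{1+o(1)}{2V_\lambda\kappa}.
$$

*(ii) For the uniform prior on $\{-1,1\}$, every such matrix with $m\ge4n$ satisfies*

$$
\frac1{22(\kappa+\sqrt{mn})}\le\beta_*\le\frac6{\kappa+\sqrt{mn}}.
$$

*In both cases the lower bound comes from Theorem 8.*

*Proof. Step 1* (a symmetric fixed point). By the intermediate value theorem, there is $g\in[0,2\beta]$ with

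$$
g=\frac{2\beta}{1+2\beta(n-1)v},\qquad v=S(0,(m-1)g).
$$

The array with all entries $(0,g)$ is a fixed point of $\Phi$. Its third central moments vanish, so $\Phi'$ preserves the directions whose second components are zero. On these directions it acts as $-gvL_1L_2$, where

$$
(L_1u)_{\nu j}=x_j^\nu\sum_{\ell\ne j}x_\ell^\nu u_{\nu\ell},\qquad(L_2u)_{\nu j}=\sum_{\mu\ne\nu}u_{\mu j}.
$$

Let $L=L_2L_1$, which has the same spectrum as $L_1L_2$, and put $\varrho=\operatorname{spr}(L)$.

The array $\theta^{(t+1)}$ is a continuous function of the messages at time $t$. Global convergence would therefore make $\Phi^t$ converge uniformly to this fixed point, which would then be Lyapunov stable. But a fixed point of a smooth map is unstable if the derivative has an eigenvalue of modulus greater than one. So global convergence fails if $gv\varrho>1$, that is, if

$$
2\beta v\,(\varrho-n+1)>1. \tag{13}
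$$

*Step 2* (eigenvalues of $L$). This computation is a signed form of the Ihara–Bass identity [13]. Let $X^TXz=\zeta z$ with $z\ne0$, and put $T_{\nu j}=z_j$ and $\tilde T_{\nu j}=x_j^\nu(Xz)_\nu$. Then

$$
LT=(\zeta-m+1)T-\tilde T,\qquad L\tilde T=(n-1)(\zeta T-\tilde T).
$$

The associated characteristic polynomial is

$$
u^2-(\zeta-m-n+2)u+(m-1)(n-1).
$$

If $\zeta>0$, a root of largest modulus is an eigenvalue of $L$. This is clear when $T$ and $\tilde T$ are independent. Otherwise $\tilde T=cT$. Summing over $\nu$ gives $\zeta=cm$, while multiplying by $x_j^\nu$ and summing over $j$ gives $c=n$. The roots are then $1$ and $(m-1)(n-1)$, and $LT=(m-1)(n-1)T$.

If $\zeta=0$, then $\tilde T=0$ and $LT=-(m-1)T$.

The eigenvalues of $K$ are the numbers $\zeta-m$, and at least one $\zeta$ is positive. The product and the sum of the roots therefore give

$$
\varrho\ge\max\Big\{\sqrt{(m-1)(n-1)},\ \kappa-n-\sqrt{mn}\Big\}. \tag{14}
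$$

*Step 3* (the thresholds). Since $\|X\|^2\le\kappa+m$,

$$
k\le2\beta V\kappa+432\beta^2n(\kappa+m). \tag{15}
$$

For (i), fix $c<1$. For all $\beta\le c/(2V_\lambda\kappa)$, (15) gives $k\le c+o(1)$, so Theorem 8 applies. Now fix $c>1$ and take $\beta=c/(2V_\lambda\kappa)$. Then $(m-1)g\le2\beta m\to0$, so $v\to S(0,0)=V_\lambda$. By (14), the left side of (13) is at least $c-o(1)$, and global convergence eventually fails.

For (ii), put $\Lambda=\kappa+\sqrt{mn}$. By (15), $k\le2\beta\Lambda+432\beta^2\Lambda^2$, which is less than $1$ if $\beta\Lambda\le1/22$. For the converse, $v=1$, and (14) gives

$$
\varrho\ge2(n-1),\qquad\sqrt{mn}\le2\varrho,\qquad\kappa\le\varrho+\tfrac32\sqrt{mn}\le4\varrho.
$$

The left side of (13) is thus at least $\beta\varrho\ge\beta\Lambda/6$. □

## 4. Numerical Examples

We evaluate the conditions on a small and a large network. All numbers come from the formulas above, without simulation.

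*Step 1* (the three-node network). For the first node and the data in [4, Figure 6(a)],

$$
X=\begin{pmatrix}0.6807&-0.4108\\0.5448&0.6262\end{pmatrix},\qquad y\approx(0.879,\ 0.549),\qquad\lambda=0.017.
$$

At $\beta=0.2$, the left side of (12) for the first perturbation and first link is about $0.47>1/\sqrt6$. It increases with $\beta$, so the condition of [4] fails for every $\beta\ge0.2$.

Here $Q$ consists of two cycles of length two, and $V\le2/3$ gives

$$
\operatorname{spr}(Q)^2\le0.17\,\beta^2(1+5.37\beta)(1+4.31\beta).
$$

Theorem 11 thus gives convergence for all $\beta\le0.6$ and all $\lambda>0$.

*Step 2* (a large network). In the same model, let $X$ be a $256\times256$ Hadamard matrix and let $|y^\nu|\le1$. The theorem of [4] does not apply. Every row sum of $Q$ is at least $2\beta V_\lambda255^2$, so for $\lambda=0.017$ Theorem 11 requires $\beta<1.2\times10^{-5}$.

On the other hand, $\kappa=0$, $\|X\|=16$ and $\|y\|\le16$, so $k\le1.93\times10^7\beta^2$. Theorem 8 gives convergence for all $\beta\le2.2\times10^{-4}$. For Hadamard matrices of order $n$, the ratio of the two ranges grows at least linearly in $n$.

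## 5. Conclusions and Future Work

We have proved a convergence condition for the scheme of [1] on arbitrary networks with arbitrary finite weight sets, which answers the question left in [4]. The leading constant of the condition is optimal in the three-valued model for every $\lambda>0$. In the two settings of Theorem 16, the condition locates the threshold of each individual matrix, asymptotically or up to an absolute factor.

Condition (1) is not necessary in general, and the constant $144$ has not been optimized. We have not estimated the distance between the approximate and the true marginal PMFs. That estimate, and an extension of Theorem 16 to general real data, remain for future work.
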